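\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumerate}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}

\newcommand{\ALCHOI}{\ensuremath{\mathcal{ALCHOI}}}
\newcommand{\T}{\mathcal{T}}
\newcommand{\A}{\mathcal{A}}
\newcommand{\K}{\mathcal{K}}
\newcommand{\I}{\mathcal{I}}
\newcommand{\J}{\mathcal{J}}
\newcommand{\G}{\mathcal{G}}
\newcommand{\cert}{\mathsf{cert}}
\newcommand{\goal}{\mathsf{goal}}
\newcommand{\bit}{\mathsf{bit}}
\newcommand{\naf}{\mathit{not}~}
\newcommand{\guess}{\mathbf{guess}~}

\title{Polynomial Datalog Rewritings of c-Acyclic \ALCHOI{} Queries\\
with Closed Predicates: A Proof by Filtration}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
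Closed predicates let an ontology-mediated query treat part of its data as
complete. Ahmetaj, Ortiz and \v{S}imkus proved that such a query can be
rewritten in polynomial time into Datalog with negation under the stable
model semantics, provided that the ontology is in \ALCHOI{} and the
conjunctive query is c-acyclic. Their proof characterizes countermodels by a
game, solves the game by a marking algorithm, and simulates that algorithm by
rules. We give a short, self-contained proof of the same theorem. Merging the
unnamed elements of a model that satisfy the same relevant concepts preserves
the ontology, the closed predicates and the answers. The remaining unnamed
elements can be addressed by bit vectors whose length does not depend on the
data, so a program of quadratic size can guess the whole model and check it.
When no predicate is closed, a variant of the construction gives their
rewriting into positive disjunctive Datalog, with inequality needed only for
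nominals.
\end{abstract}

\section{Introduction}

An \emph{ontology-mediated query} (OMQ) is a database query accompanied by
background knowledge, usually a TBox in some Description Logic (DL). Its
certain answers are those that hold in all models of the TBox and the data.
Declaring a predicate \emph{closed} restricts attention to the models in
which it holds exactly where the data says it does. Take, for instance,
\[
\T=\{\mathsf{Parcel}\sqsubseteq\exists\mathsf{storedIn}.\mathsf{Depot}\},
\qquad
\A=\{\mathsf{Parcel}(a),\ \mathsf{Depot}(d)\}.
\]
The query $\mathsf{storedIn}(x,y)$ has no certain answer if all predicates
are open. It has the answer $(a,d)$ if $\mathsf{Depot}$ is closed, and loses
this answer when a second depot is added to $\A$. A language that expresses
such OMQs must therefore be non-monotonic.

Ahmetaj, Ortiz and \v{S}imkus~\cite{AOS20} showed that Datalog with stable
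negation expresses them succinctly. Their main theorem is a polynomial time,
data-independent rewriting of the OMQs that have an \ALCHOI{} TBox, any set
of closed predicates, and a \emph{c-acyclic} conjunctive query. The obstacle
is that a TBox can demand elements that are not in the data, while a program
cannot create constants. They deal with it by normalizing the TBox and
unravelling a countermodel into a finite core and a possibly infinite
remainder. A game characterizes the cores that extend to models, a marking
algorithm solves the game, and the program runs this algorithm along a linear
order on types.

The purpose of this paper is to prove the same theorem without these
constructions. The proof has two steps.
\begin{itemize}
\item We leave the named elements of a model alone and merge the unnamed ones
  that satisfy the same subconcepts of the OMQ. The result is a model with
  the same answers and at most $2^k$ unnamed elements, where $k$ is linear in
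  the OMQ (Lemma~\ref{lem:filtration}). Closed predicates hold only on named
  elements, so they are unaffected.
\item A program with $k$-bit addresses has room for this entire model. It
  guesses the model, evaluates the subconcepts with one rule each, and checks
  the TBox with one constraint per axiom (Proposition~\ref{prop:program}).
\end{itemize}
The only preparation is the usual rolling up of the query
(Lemma~\ref{lem:roll}). The resulting Theorem~\ref{thm:main} has the same
source and target languages as the theorem of~\cite{AOS20}; as there, the
rules may mention two constants $0$ and $1$.

Afterwards we recover two further results of~\cite{AOS20} on these OMQs: the
\textsc{ExpTime} and co\textsc{NP} upper bounds, and the rewriting into
positive disjunctive programs when no predicate is closed. The proof of
Theorem~\ref{thm:main} uses neither. Our program guesses exponentially many
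atoms, whereas that of~\cite{AOS20} guesses polynomially many and computes
the rest. For this reason the \textsc{ExpTime} bound takes a short separate
argument here, and is not read off the shape of the rules.

\subsection{Related Work}

\paragraph{Rewritings with closed predicates}
The closest work is~\cite{AOS20}, together with its conference
version~\cite{AOS16}, which treats instance queries and uses both disjunction
and negation. Polynomial rewritings were later found for $\mathcal{ALCHOIF}$
by Gogacz et al.~\cite{GLOS20} and for $\mathcal{ALCHOIQ}$ by Lukumbuzya et
al.~\cite{LOS24}. Those programs generate and solve systems of integer
inequalities. They handle counting, which our argument does not. The data
complexity of OMQs with closed predicates is studied in~\cite{LSW19}.

\paragraph{Rewritings without closed predicates}
Bienvenu et al.~\cite{BCLW14} relate OMQs in expressive DLs to disjunctive
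Datalog. Carral and Kr\"otzsch~\cite{CK20} give polynomial rewritings for
$\mathcal{ALCHIQ}$, and Kiero\'nski et al.~\cite{KRS26} express atomic
queries under triguarded theories in disjunctive Datalog. These target
languages are monotonic and cannot express the example above.

\paragraph{Origin of the techniques}
All our tools are classical. Filtration comes from modal
logic~\cite[Section~2.3]{BRV01} and is the textbook route to finite models in
DLs~\cite[Chapter~3]{BHLS17}. Rolling up is standard~\cite{HT00}, and so is
the use of bit vectors as an exponentially large domain for
Datalog~\cite{DEGV01}; both also appear in~\cite{AOS20}. Gaggl, Rudolph and
Schweizer~\cite{GRS16} guess and check DL interpretations with answer set
programs, under a semantics in which the domain is given explicitly. Our
contribution is the observation that filtering only the unnamed part of a
model makes such a guess-and-check program a correct, data-independent
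rewriting under the ordinary semantics. We know of no earlier proof of the
theorem along these lines.

\subsection{Organization}
Sections~\ref{sec:prelim} and~\ref{sec:omq} define knowledge bases and
queries. Section~\ref{sec:small} shrinks models, and
Section~\ref{sec:rewriting} gives the program. The proof of the main theorem
ends with Section~\ref{sec:main}. Sections~\ref{sec:complexity}
and~\ref{sec:positive} contain the two further results, and
Section~\ref{sec:conclusion} concludes.

\section{DL Preliminaries}\label{sec:prelim}

\paragraph{Syntax}
We write $A$ for concept names, $p$ for role names, $R$ for names of either
kind, and $a,b$ for individuals. The roles and concepts of \ALCHOI{} are
given by
\[
r,s ::= p\mid p^-,\qquad
C,D ::= A\mid\top\mid\{a\}\mid\neg C\mid C\sqcap D\mid\exists r.C .
\]
The constructors $\bot$, $\sqcup$ and $\forall$ are the usual abbreviations;
expanding them increases the size only linearly. A concept $\{a\}$ is a
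\emph{nominal}, and $(p^-)^-$ means $p$. A \emph{TBox} is a finite set of
inclusions $C\sqsubseteq D$ and $r\sqsubseteq s$. An \emph{ABox} is a finite
set of assertions $A(a)$ and $p(a,b)$. A \emph{knowledge base}
$\K=(\T,\Sigma,\A)$ consists of a TBox, a set $\Sigma$ of \emph{closed}
concept and role names, and an ABox. Throughout, $N$ is the set of
individuals that occur in $\K$.

\paragraph{Semantics}
An interpretation $\I$ has a non-empty domain $\Delta^\I$, and interprets
concept and role names as unary and binary relations on it. As
in~\cite{AOS20}, individuals of $\K$ denote themselves, so
$N\subseteq\Delta^\I$. Elements outside $N$ are called \emph{unnamed}. The
role $p^-$ denotes the converse of $p^\I$, the constructors
$\top,\neg,\sqcap$ have their Boolean meaning, $\{a\}^\I=\{a\}$, and
\[
(\exists r.C)^\I=\{d\mid (d,e)\in r^\I\text{ for some }e\in C^\I\}.
\]
We call $\I$ a \emph{model} of $\K$ if all inclusions of $\T$ hold as set
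inclusions, and every name $R$ satisfies
$R^\I\supseteq\{\vec a\mid R(\vec a)\in\A\}$, with equality if $R\in\Sigma$.

\section{Ontology-Mediated Queries}\label{sec:omq}

A \emph{conjunctive query} $q$ is a finite set of atoms $A(x)$ and $p(x,y)$,
with a tuple $\vec x$ of its variables designated as \emph{answer variables}.
A \emph{match} of a set of atoms in $\I$ is a map $\pi$ from its variables to
$\Delta^\I$ that makes all the atoms true. We let $q(\I)$ be the set of
tuples over $N$ of the form $\pi(\vec x)$, where $\pi$ is a match of $q$ in
$\I$.

An \emph{OMQ} is a triple $Q=(\T,\Sigma,q)$. Its set of \emph{certain
answers} $\cert(Q,\A)$ consists of the tuples of individuals that belong to
$q(\I)$ for all models $\I$ of $(\T,\Sigma,\A)$.\footnote{Restricting $q(\I)$
to $N$ does not change the certain answers. If there is a model, then a tuple
that mentions an individual outside $N$ fails in a renamed copy of that
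model. If there is none, all tuples are certain.} We let $S$ be the set of
concept and role names in $\T$ or $q$. All ABoxes will use names from $S$
only, so other names can be taken to be empty and ignored.

The following is the class of OMQs treated in~\cite{AOS20}. Let
$\sqsubseteq^*$ be the least preorder on the roles of $\T$ and their inverses
such that $r\sqsubseteq^*s$ and $r^-\sqsubseteq^*s^-$ whenever
$r\sqsubseteq s\in\T$.

\begin{definition}
A variable of $q$ is a \emph{c-variable} if it is an answer variable, occurs
in an atom $A(x)$ with $A\in\Sigma$, or occurs in an atom $p(x,y)$ such that
$p\sqsubseteq^*s$ for some $s$ with $s\in\Sigma$ or $s^-\in\Sigma$. Form the
undirected multigraph on the variables of $q$ that has one edge for each role
atom, omitting the atoms in which both arguments are c-variables. The OMQ $Q$
is \emph{c-acyclic} if this multigraph is a forest and each of its trees
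contains exactly one c-variable.
\end{definition}

The trees can be absorbed into concepts, after which the query speaks about
named elements only.

\begin{lemma}\label{lem:roll}
From a c-acyclic OMQ $Q=(\T,\Sigma,q)$ one can compute in polynomial time a
set $q'$ of atoms $p(x,y)$ and $C(x)$, with $C$ free of nominals, such that
for every ABox $\A$ and every model $\I$ of $(\T,\Sigma,\A)$,
\[
q(\I)=\{\pi(\vec x)\mid \pi\text{ is a match of $q'$ in $\I$ with all values in }N\}.
\]
The size of $q'$ is linear in that of $q$, and its variables are the
c-variables of $Q$.
\end{lemma}

\begin{proof}
Root each tree at its c-variable. As long as a non-root variable remains,
take one that is a leaf, say $y$ with parent $x$. The atoms containing $y$
are some concept atoms $C_1(y),\dots,C_m(y)$ and a single role atom, which we
write as $r(x,y)$, inverting the role if necessary. Replace them by
$(\exists r.(\top\sqcap C_1\sqcap\dots\sqcap C_m))(x)$. The matches of the
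new set are exactly the restrictions of the matches of the old one. Hence the
matches of the final set $q'$ are the restrictions of the matches of $q$ to
the c-variables.

In a model, closed names hold only on $N$, and so do the roles included in a
closed role or its inverse. A match of $q$ that sends the answer variables to
$N$ therefore sends all c-variables to $N$.
\end{proof}

\section{Small Countermodels}\label{sec:small}

Fix a c-acyclic OMQ $Q=(\T,\Sigma,q)$. Let $\Gamma$ consist of $\top$ and all
concepts occurring in $\T$ or $q'$, including their subconcepts. Put
$k=|\Gamma|$, which is linear in the size of $Q$. Let $\A$ be any ABox over
$S$, and let $\K=(\T,\Sigma,\A)$.

\begin{definition}
A model of $\K$ is \emph{small} if it has at most $2^k$ unnamed elements. The
\emph{type} of an element $d$ of a model $\I$ is
$\{C\in\Gamma\mid d\in C^\I\}$. Let $h$ fix each element of $N$ and send each
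unnamed element to its type. The \emph{filtration} of $\I$ is the
interpretation $\J$ with $\Delta^\J=h(\Delta^\I)$ and $R^\J=h(R^\I)$ for all
$R\in S$, where $h$ acts on pairs componentwise.
\end{definition}

\begin{example}
Let $\T=\{A\sqsubseteq\exists p.A\}$, $\Sigma=\emptyset$, $\A=\{A(a)\}$, and
$q=\{p(x,x)\}$ with answer variable $x$. An infinite $p$-path of $A$-elements
starting at $a$ is a model in which $a$ is not an answer. Its filtration has
an edge from $a$ to a single unnamed element, which carries a loop. Since $a$
is not merged with that element, it is still not an answer.
\end{example}

\begin{lemma}\label{lem:filtration}
Let $\J$ be the filtration of a model $\I$ of $\K$. Then
\begin{enumerate}[(a)]
\item $d\in C^\I$ iff $h(d)\in C^\J$, for all $d\in\Delta^\I$ and
  $C\in\Gamma$;
\item $\J$ is a small model of $\K$, and $q(\J)=q(\I)$.
\end{enumerate}
\end{lemma}

\begin{proof}
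Elements with the same image under $h$ have the same type, each $a\in N$ is
its own only preimage, and $r^\J=h(r^\I)$ holds for inverse roles too.

(a) We use induction on $C$. The first observation settles concept names and
the second settles nominals. The cases $\top$, $\neg$ and $\sqcap$ are
immediate. If $e$ witnesses $d\in(\exists r.C)^\I$, then by induction $h(e)$
witnesses $h(d)\in(\exists r.C)^\J$. Conversely, let
$h(d)\in(\exists r.C)^\J$. The witnessing edge is the image of some
$(d',e)\in r^\I$ with $h(d')=h(d)$ and $h(e)\in C^\J$. By induction
$e\in C^\I$, so $d'\in(\exists r.C)^\I$. As $d$ and $d'$ have the same type,
$d\in(\exists r.C)^\I$.

(b) There are at most $2^k$ types. The concept inclusions of $\T$ hold in
$\J$ by (a), as $h$ is onto. The role inclusions hold because taking images
preserves inclusion. Since $h$ fixes $N$, the assertions of $\A$ remain true
and each closed name keeps its extension. So $\J$ is a small model. Finally,
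$\I$ and $\J$ have the same role edges within $N$, and by (a) they agree on
$N$ about all concepts in $\Gamma$. Lemma~\ref{lem:roll} gives $q(\J)=q(\I)$.
\end{proof}

\section{Rewriting into Datalog with Negation}\label{sec:rewriting}

\subsection{Programs and Stable Models}

A \emph{program} is a finite set of rules
$\alpha_1\lor\dots\lor\alpha_m\gets\beta$. The $\alpha_i$ are atoms over
variables and constants, the body $\beta$ is a list of atoms and negated
atoms $\naf\alpha$, and each variable occurs in a non-negated body atom. A
rule with $m=0$ is a \emph{constraint}, and ABox assertions are read as rules
with empty bodies. Until Section~\ref{sec:positive}, all rules have $m\le1$.

Ground a program over its constants. Its \emph{reduct} by a set $M$ of ground
atoms is obtained by deleting the rules that contain $\naf\alpha$ for some
$\alpha\in M$, and erasing the negated atoms from the other rules. The set
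$M$ is a \emph{stable model} if it is a minimal model of this
reduct~\cite{GL88}. For a predicate $\goal$, let
$\goal(M)=\{\vec a\mid\goal(\vec a)\in M\}$. Then $\cert((P,\goal),\A)$ is
the set of tuples that belong to $\goal(M)$ for all stable models $M$ of
$P\cup\A$.

A program is \emph{tight} if its predicates can be ordered so that, in every
rule with a head, the non-negated body predicates precede the head predicate.
We use the following easy case of Fages' theorem~\cite{Fages94}.
\begin{itemize}
\item[($*$)] A set $M$ is a stable model of a tight program iff it violates
  no constraint and consists exactly of the heads of the ground rules whose
  bodies are true in $M$.
\end{itemize}
Indeed, the last condition says that $M$ is a fixpoint of the one-step
consequence operator of the reduct. By induction along the order, this
operator has only one fixpoint, which is thus the least one.

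We write $\guess\alpha\gets\beta$ for the two rules
$\alpha\gets\beta,\naf\bar\alpha$ and $\bar\alpha\gets\beta,\naf\alpha$.
Here $\bar\alpha$ is $\alpha$ with a fresh predicate, and all variables of
$\beta$ occur in $\alpha$. Under ($*$), a ground atom $\bar\alpha$ is true
iff $\beta$ is true and $\alpha$ is false. So the pair permits $\alpha$
whenever $\beta$ holds, and never forces it. Several atoms separated by
commas in a head abbreviate one rule for each atom.

\subsection{Rewriting OMQs}\label{sec:main}

By Lemma~\ref{lem:filtration}, all we need is a program that enumerates the
small models.

\begin{proposition}\label{prop:program}
From a c-acyclic OMQ $Q=(\T,\Sigma,q)$ one can compute in polynomial time a
non-disjunctive program $P_Q$ with $O(|Q|^2)$ symbols such that, for every
ABox $\A$ over $S$,
\[
\{\goal(M)\mid M\text{ is a stable model of }P_Q\cup\A\}
=\{q(\I)\mid\I\text{ is a small model of }(\T,\Sigma,\A)\}.
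\]
\end{proposition}

We first derive the main theorem from it.

\begin{theorem}\label{thm:main}
Let $Q=(\T,\Sigma,q)$ be a c-acyclic OMQ with an \ALCHOI{} TBox. One can
compute in polynomial time a non-disjunctive Datalog program $P_Q$ with
stable negation such that $\cert(Q,\A)=\cert((P_Q,\goal),\A)$ for every ABox
$\A$ over the concept and role names of $\T$ and $q$.
\end{theorem}

\begin{proof}
By Lemma~\ref{lem:filtration}(b), the word ``small'' can be dropped from
Proposition~\ref{prop:program}. Now take the intersection of the family on
each side.
\end{proof}

We now construct $P_Q$. Domain elements are represented by $(k+1)$-tuples.
For a constant or variable $t$, let $\hat t$ be the tuple $(0,t,\dots,t)$. An
individual $a$ is represented by $\hat a$, and unnamed elements are taken
from $U=\{1\}\times\{0,1\}^k$. The first coordinate keeps the two kinds
apart, even if $0$ or $1$ occurs in $\K$. The letters $X$ and $Y$ stand for
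disjoint $(k+1)$-tuples of distinct variables. We use a fresh $(k+1)$-ary
predicate $[C]$ for each $C\in\Gamma$, and a fresh $(2k+2)$-ary predicate
$[p]$ for each role name $p\in S$. The atom $[p^-](X,Y)$ means $[p](Y,X)$.

\paragraph{(I) Loading the data}
For all $\{a\}\in\Gamma$ and all $A,p\in S$:
\begin{align*}
[\top](\hat a)&\gets\\
{}[A](\hat x),\ [\top](\hat x)&\gets A(x)\\
{}[p](\hat x,\hat y),\ [\top](\hat x),\ [\top](\hat y)&\gets p(x,y)
\end{align*}

\paragraph{(II) Guessing an interpretation}
We add the facts $\bit(0)$ and $\bit(1)$, and guess the unnamed elements and
the extensions of the names that are not closed:
\begin{align*}
\guess[\top](1,z_1,\dots,z_k)&\gets\bit(z_1),\dots,\bit(z_k)\\
\guess[A](X)&\gets[\top](X)&&\text{for }A\in S\setminus\Sigma\\
\guess[p](X,Y)&\gets[\top](X),[\top](Y)&&\text{for }p\in S\setminus\Sigma
\end{align*}

\paragraph{(III) Evaluating concepts}
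Each concept in $\Gamma$ other than $\top$ and the concept names gets one
rule, according to its form:
\begin{align*}
[\{a\}](\hat a)&\gets
 &[C\sqcap D](X)&\gets[C](X),[D](X)\\
{}[\neg C](X)&\gets[\top](X),\naf[C](X)
 &[\exists r.C](X)&\gets[r](X,Y),[C](Y)
\end{align*}

\paragraph{(IV) Checking the model and answering the query}
Let $\hat q$ be obtained from $q'$ by replacing each $C(x)$ by $[C](\hat x)$
and each $p(x,y)$ by $[p](\hat x,\hat y)$. We add:
\begin{align*}
&\gets[C](X),\naf[D](X)&&\text{for }C\sqsubseteq D\in\T\\
&\gets[r](X,Y),\naf[s](X,Y)&&\text{for }r\sqsubseteq s\in\T\\
\mathsf{nonempty}&\gets[\top](X)\\
&\gets\naf\mathsf{nonempty}\\
\goal(\vec x)&\gets\hat q
\end{align*}

\begin{proof}[Proof of Proposition~\ref{prop:program}]
The rules contain $O(|Q|)$ atoms in total, each of arity $O(|Q|)$, and can be
written down in polynomial time. The program $P_Q\cup\A$ is tight: put first
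the names in $S$ and $\bit$, then $[\top]$, then the predicates $[R]$ for
$R\in S$, then the other $[C]$ by increasing size of $C$, and then the rest.

Identify each $a\in N$ with $\hat a$, and apply ($*$) to the predicates in
this order. On the names in $S$ and on $\bit$, it says that $M$ contains just
the given facts. On the bracketed predicates it says exactly the following.
\begin{enumerate}
\item By (I) and (II), the extension of $[\top]$ is any set $\Delta$ with
  $N\subseteq\Delta\subseteq N\cup U$.
\item By (I) and (II), the extension of $[R]$, for $R\in S$, is any relation
  on $\Delta$ that contains $\{\vec a\mid R(\vec a)\in\A\}$ and, if
  $R\in\Sigma$, equals this set. Let $\I$ be the structure on $\Delta$ formed
  by these relations.
\item By (III) and induction on $C$, the extension of $[C]$ is $C^\I$ for
  each $C\in\Gamma$.
\end{enumerate}
The barred predicates, $\mathsf{nonempty}$ and $\goal$ are then uniquely
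determined. The constraints in (IV) hold iff $\I$ satisfies $\T$ and
$\Delta\neq\emptyset$. Thus $M\mapsto\I$ is a bijection from the stable
models of $P_Q\cup\A$ onto the models of $\K$ whose domain is contained in
$N\cup U$. Since $|U|=2^k$, these are the small models of $\K$, up to
renaming of unnamed elements.

Finally, a constant $c$ satisfies $\hat c\in\Delta$ iff $c\in N$. The ground
instances of $\hat q$ that are true in $M$ are therefore the matches of $q'$
in $\I$ with all values in $N$. By Lemma~\ref{lem:roll}, $\goal(M)=q(\I)$.
\end{proof}

This completes the proof of Theorem~\ref{thm:main}.

\subsection{Complexity of Evaluation}\label{sec:complexity}

Guessing a stable model of $P_Q\cup\A$ gives only a co\textsc{NExpTime} bound
in combined complexity. The better bound of~\cite{AOS20} holds because, once
the named part of a model is fixed, a largest unnamed part can be computed by
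elimination in the style of Pratt~\cite{Pratt79}.

\begin{proposition}
Given a c-acyclic \ALCHOI{} OMQ $Q$, an ABox $\A$ over $S$ and a tuple
$\vec a$, deciding whether $\vec a\in\cert((P_Q,\goal),\A)$ is in
\textsc{ExpTime}. For fixed $Q$ it is in co\textsc{NP}.
\end{proposition}

\begin{proof}
For fixed $Q$ the grounding has polynomial size, so a stable model without
$\goal(\vec a)$ can be guessed and verified in polynomial time.

In general, by Theorem~\ref{thm:main}, it suffices to search for a model of
$\K$ in which $\vec a$ is not an answer. We try each of the exponentially
many ways to give every $b\in N$ a label $\lambda(b)\subseteq\Gamma$ and to
choose role edges within $N$. Add a vertex $t$ with $\lambda(t)=t$ for each
$t\subseteq\Gamma$ that contains no nominal and no closed name. For each role
name in $S\setminus\Sigma$, add all edges with an endpoint outside $N$. Then
delete, for as long as possible:
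\begin{itemize}
\item any vertex whose label omits $\top$, violates the truth table of some
  $\neg C$ or $C\sqcap D$ in $\Gamma$, or violates a concept inclusion of
  $\T$;
\item any vertex $u$ with $\exists r.C\in\lambda(u)$ that has no $r$-edge to
  a vertex $v$ with $C\in\lambda(v)$;
\item any $r$-edge $(u,v)$ with $C\in\lambda(v)$ and
  $\exists r.C\in\Gamma\setminus\lambda(u)$ for some $C$;
\item any $r$-edge that has lost an endpoint, or that is not an $s$-edge
  although $r\sqsubseteq s\in\T$.
\end{itemize}
Read the result as a structure $\G$, with concept names interpreted by the
labels. Report success if $\G$ is a model of $\K$ with $\vec a\notin q(\G)$.
This takes exponential time, and a reported success is correct.

Conversely, let $\J$ be the filtration of a model in which $\vec a$ is not an
answer, and consider the attempt that copies the types and edges of $\J$ on
$N$. By Lemma~\ref{lem:filtration}, $\J$ is a subgraph of the initial graph,
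and each of its elements is labelled by its type in $\J$. While all of $\J$
is present, no deletion applies to any part of it, so $\J$ survives. As no
deletion applies to $\G$, induction on $C\in\Gamma$ shows that $u\in C^\G$
iff $C\in\lambda(u)$, and it follows that $\G$ satisfies $\T$. Moreover, $\G$
has the same types and edges on $N$ as $\J$, and its closed names hold only
on $N$. So $\G$ is a model of $\K$, and $q(\G)=q(\J)$ by
Lemma~\ref{lem:roll}. This attempt succeeds.
\end{proof}

\subsection{Positive Programs}\label{sec:positive}

We now assume $\Sigma=\emptyset$ and trade negation for disjunction and the
built-in predicate $\neq$. The stable models of a program without negated
atoms are its minimal models. The one new point is that such a program cannot
test for the absence of a witness of $\exists r.C$. It will choose a witness
instead, one bit at a time.

\begin{theorem}\label{thm:positive}
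Let $Q=(\T,\emptyset,q)$ be a c-acyclic OMQ with an \ALCHOI{} TBox. One can
compute in polynomial time a positive disjunctive program $P^+_Q$ with $\neq$
such that $\cert(Q,\A)=\cert((P^+_Q,\goal),\A)$ for every ABox $\A$ over the
concept and role names of $\T$ and $q$. If $\T$ has no nominals, then $P^+_Q$
does not use $\neq$.
\end{theorem}

The program $P^+_Q$ keeps (I), the negation-free rules of (III), and the rule
for $\goal$. If $\T$ has no nominals, it contains the fact
$[\top](1,\dots,1)$. It has two further groups of rules.

\paragraph{(V) Connectives, nominals and inclusions}
For all concepts in $\Gamma$ and inclusions in $\T$ of the forms shown, and
all coordinates $0\le i\le k$:
\begin{align*}
[C](X)\lor[\neg C](X)&\gets[\top](X)&&\text{for }\neg C\\
&\gets[C](X),[\neg C](X)&&\text{for }\neg C\\
{}[C](X),\ [D](X)&\gets[C\sqcap D](X)&&\text{for }C\sqcap D\\
&\gets[\{a\}](X),\ X_i\neq\hat a_i&&\text{for }\{a\}\\
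{}[D](X)&\gets[C](X)&&\text{for }C\sqsubseteq D\\
{}[s](X,Y)&\gets[r](X,Y)&&\text{for }r\sqsubseteq s
\end{align*}

\paragraph{(VI) Choosing witnesses}
Each $\exists r.C\in\Gamma$ has its own fresh predicates $W_0,\dots,W_k$ and
the following rules, where $0\le i<k$ and $Z$ is a tuple of $i+1$ new
variables:
\begin{align*}
W_0(X,1)\lor\textstyle\bigvee_{\{a\}\in\Gamma}W_k(X,\hat a)
  &\gets[\exists r.C](X)\\
W_{i+1}(X,Z,0)\lor W_{i+1}(X,Z,1)&\gets W_i(X,Z)\\
{}[r](X,Y),\ [C](Y),\ [\top](Y)&\gets W_k(X,Y)
\end{align*}

\begin{proof}[Proof of Theorem~\ref{thm:positive}]
The claims about time and $\neq$ are clear from the rules. We again identify
each $a\in N$ with $\hat a$.

Let $M$ be a model of $P^+_Q\cup\A$. The extension $\Delta$ of $[\top]$
contains $N$ and is not empty. Define $\I$ on $\Delta$ by restricting the
extension of each $[R]$, $R\in S$, to $\Delta$. By induction on $C\in\Gamma$,
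every $u\in\Delta$ satisfies $u\in C^\I$ iff $[C](u)\in M$. For negation,
this is ensured by the first two rules of (V). For nominals, $\sqcap$ and
$\exists$, the direction from left to right is given by (III), and the other
by (V) and (VI). By (I) and the last two rules of (V), $\I$ is a model of
$\K$. By Lemma~\ref{lem:roll}, $q(\I)\subseteq\goal(M)$. Hence every certain
answer of $Q$ is a certain answer of the program.

Conversely, let $\I$ be a model of $\K$. Call an element \emph{eligible} if
it is unnamed or occurs in $\T$; these are the witnesses that (VI) can
choose. Add to the domain an unnamed twin of each element that is not
eligible. Let $g$ send each twin to its original and fix all other elements,
and define $\I'$ by $R^{\I'}=g^{-1}(R^\I)$. Since $g$ is onto and the
individuals of $\T$ have no twins, induction gives $C^{\I'}=g^{-1}(C^\I)$ for
all $C\in\Gamma$. As no name is closed, $\I'$ is a model of $\K$, and
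$q(\I')=q(\I)$ by Lemma~\ref{lem:roll}. In $\I'$, every instance of a concept
$\exists r.C\in\Gamma$ has an eligible witness, because any other witness can
be replaced by its twin. By Lemma~\ref{lem:filtration}, the filtration $\J$
of $\I'$ is a small model with the same property, and $q(\J)=q(\I)$. Rename
its unnamed elements into $U$. If $\T$ has no nominals, there is at least one
such element, and we make sure that $(1,\dots,1)$ is used.

Let $M$ contain $\A$, and give each $[C]$, each $[p]$ and $\goal$ the
extensions $C^\J$, $p^\J$ and $q(\J)$. For each $\exists r.C\in\Gamma$ and
each $u\in(\exists r.C)^\J$, pick an eligible witness $v=(v_0,\dots,v_k)$.
Add $W_k(u,v)$ to $M$, and if $v\in U$, also add $W_i(u,v_0,\dots,v_i)$ for
all $i<k$. These atoms satisfy (VI), and the other rules hold because $\J$ is
a model of $\K$. So $M$ is a finite model of $P^+_Q\cup\A$. It contains a
minimal model $M'$, and $\goal(M')\subseteq q(\I)$. Hence every certain
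answer of the program is a certain answer of $Q$.
\end{proof}

\section{Conclusions and Future Work}\label{sec:conclusion}

The polynomial rewritability of c-acyclic \ALCHOI{} OMQs with closed
predicates into Datalog with stable negation follows from one property of
their models: a countermodel needs only exponentially many unnamed elements
in the size of the OMQ, however large the data is. Given this property, the
rewriting is a transcription of the semantics into rules.

The argument does not extend to $\mathcal{ALCHOIF}$ or $\mathcal{ALCHOIQ}$,
where a knowledge base may have infinite models only. It would be interesting
to know whether the rewritings of~\cite{GLOS20,LOS24} for these logics also
admit a substantially shorter proof.

\end{document}
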